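# A Logarithmic Transmitter Threshold for Worst-Case Sparse Recovery in Slow Time Coded MIMO Radar

Claude

*Autonomous unpublished manuscript*

*Abstract*—Slow time phase codes let the $N_T$ transmitters of a MIMO radar share one waveform. Phase ramps separate the transmitters exactly when the pulse repetition frequency is at least $N_T$ times the Doppler bandwidth, and sparse recovery has been proposed for lower rates. In this paper, we determine when sparse recovery can handle a number of targets proportional to the number of pulses $N_P$. We consider on-grid targets and the standard MIMO array with a filled receive array of any size, and we require stable recovery of every sparse scene. If the pulse repetition frequency falls short by a fixed factor greater than one, then order $\log N_P$ transmitters are necessary and, for a small enough proportion of targets, sufficient. The lower bound holds for every code and every algorithm. In particular, for fixed $N_T$ no code recovers more than $O(N_P/(\log N_P)^{1/5})$ targets at such a rate. Above the threshold, random phase codes with $\ell_1$ minimization attain the optimal order.

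## I. INTRODUCTION

A MIMO radar obtains the resolution of its virtual array only if the returns of its $N_T$ transmitters can be separated. Slow time coding does this by changing the phase of each transmitter from pulse to pulse. Doppler Division Multiple Access (DDMA) uses phase ramps, which give each transmitter its own Doppler band [1]. It needs a pulse repetition frequency (PRF) of $N_T$ times the Doppler bandwidth. Slow Time Code Division Multiple Access (ST-CDMA) uses independent random phases and relies on sparse recovery to work at a lower PRF [2].

Suppose the radar sends $N_P$ pulses and the targets lie in $N_D$ consecutive Doppler bins. Two ratios describe the system:

$$q=\frac{N_P}{N_D},\qquad \kappa=\frac{N_T}{q}.$$

The first is the PRF divided by the Doppler bandwidth. The second, which we call the overload, is the number of unknowns per measurement. DDMA recovers every scene when $\kappa\le1$. For fixed $\kappa>1$, a Gaussian matrix of the same size would recover a number of targets proportional to the number of measurements [3].

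Guarantees for structured systems lose logarithmic factors. Sugavanam, Ertin, Anitori and van Rossum [4] model slow time coding as a projection of the virtual array data and state a non-uniform guarantee for $q=1$ with a squared logarithm. For $s$ targets and $N$ unknowns, the uniform guarantees for fast time MIMO waveforms [5] and for random block diagonal matrices [6] carry a factor $\log^2 s\log^2N$. Dorsch and Rauhut [5] also show that receivers do not improve uniform recovery in their model. Their lower bound rests on Gelfand widths. In our setting that method gives only $s\lesssim N_P/\log(e\kappa)$, so it leaves open whether a well designed code can remove the other logarithms.

In this paper, we show that at a fixed overload the answer depends on the number of transmitters. For the on-grid model of [4], let $s_K$ be the largest number of targets that some code and some algorithm recover in the worst case with noise gain $K$. For $\kappa\ge1+\epsilon$ and any number of receivers, we prove

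$$s_K\le C_\epsilon K^2N_P\left(\frac{q}{\log N_D}\right)^{1/5}. \tag{1}$$

Conversely, when $q\ge C\log N_D$, ST-CDMA recovers $cN_P/\log(e\kappa)$ targets. At fixed $\kappa>1$, the number of transmitters needed to recover a small fixed multiple of $N_P$ targets is therefore $\Theta(\log N_P)$. The two sides of this threshold can have sensing matrices of the same size.

The closest precedents for (1) concern samples of a single signal. Olevskii and Ulanovskii [7] showed that universal stable sampling fails for general spectra of small measure. Products over additive cubes are a classical tool for $\Lambda(p)$ sets [8]. A result of Bourgain, with a proof by Rodríguez-Piazza in [9, Appendix], finds a coset of logarithmic size in every dense set of Walsh functions. We borrow the cube idea from these works. The new step, Lemma 2, shows that an arbitrary mixture of $L$ band-limited channels has an approximate null vector that recurs at a fraction $e^{-O(L)}$ of the pulses. This dependence on $L$ locates the threshold. The matching guarantee combines the symmetrization approach of Mendelson [10] with the sequential couplings of Marton [11] and Talagrand [12].

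## II. SYSTEM MODEL

We write $\chi(t)=\exp(j2\pi t)$ and $[n]=\{0,\dots,n-1\}$. Logarithms are natural unless a base is shown, and $\|x\|_0$ counts nonzero entries. The symbols $c,C$ denote positive constants that depend only on their subscripts.

As in [4], the transmitters are at positions $iN_R$, $i\in[N_T]$, and the receivers at positions $r\in[N_R]$, in half wavelengths. There are $N_\theta=N_TN_R$ angle bins. The Doppler bins are $v\in[N_D]$, where $2\le N_D\le N_P$. With code symbols $c_p(i)=\exp(j\phi(p,i))$, the data in one range bin are $y=\mathbf Ax+\mathbf n$, where

$$(\mathbf Ax)(r,p)=\frac{1}{\sqrt{N_\theta N_P}}\sum_{u,v,i}x(u,v)\,c_p(i)\,\chi\!\left(\frac{(iN_R+r)u}{N_\theta}+\frac{pv}{N_P}\right). \tag{2}$$

In ST-CDMA the phases are independent and uniform. If $\kappa\le1$, the DDMA code $c_p(i)=\chi(piN_D/N_P)$ makes $\mathbf A$ an isometry.

A code *recovers $s$ targets with noise gain $K\ge1$* if some map $\Delta$ satisfies

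$$\|\Delta(\mathbf Ax+\mathbf n)-x\|_2\le K\|\mathbf n\|_2$$

for all $\mathbf n$ and all $x$ with $\|x\|_0\le s$. We let $s_K$ be the largest such $s$ over all codes. Since $\Delta(0)=0$, the choice $\mathbf n=-\mathbf Ax$ gives the necessary condition

$$\|x\|_2\le K\|\mathbf Ax\|_2\quad\text{whenever }\|x\|_0\le s. \tag{3}$$

Next, we reduce the model to one receiver. For $z\in\mathbb C^{N_T\times N_D}$, define

$$\hat z(p)=\frac1{\sqrt{N_P}}\sum_v z(\cdot,v)\chi\!\left(\frac{pv}{N_P}\right),\qquad g_p(a)=\frac1{\sqrt{N_T}}\sum_ic_p(i)\chi\!\left(\frac{ia}{N_T}\right).$$

The single receiver operator is $(\mathbf A_1z)(p)=g_p^T\hat z(p)$. Column $(u,v)$ of $\mathbf A$ has squared norm $\Lambda_{u\bmod N_T}$, where

$$\Lambda_a=\frac1{N_P}\sum_p|g_p(a)|^2,\qquad \sum_a\Lambda_a=N_T. \tag{4}$$

**Lemma 1:** (i) If $\|z\|_2\le K\|\mathbf A_1z\|_2+K'\|z\|_1$ for all $z$, then the same inequality holds for $\mathbf A$.

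(ii) There are linear maps $E,E_0$, independent of the code, such that $E$ maps $\ker\mathbf A_1$ into $\ker\mathbf A$, the entry $(Ez)(u,v)$ is a multiple of $z(u\bmod N_T,v)$, and

$$\|Ez\|_1=\|z\|_1,\qquad \|Ez\|_2^2\ge\tfrac1{20}\|z\|_2^2,$$

$$\|Ez-E_0z\|_1\le\tfrac14\|z\|_1,\qquad \|E_0z\|_0\le11\|z\|_0 .$$

*Proof:* Let $x^{(r)}(a,v)=\sum_{u\equiv a}x(u,v)\chi(ru/N_\theta)$, with congruence modulo $N_T$. Then $(\mathbf Ax)(r,\cdot)=N_R^{-1/2}\mathbf A_1x^{(r)}$. Also $\|x^{(r)}\|_1\le\|x\|_1$, and Parseval's identity gives $N_R^{-1}\sum_r\|x^{(r)}\|_2^2=\|x\|_2^2$. Applying the hypothesis to each $x^{(r)}$ and taking the root mean square over $r$ proves (i).

For (ii), let $n=\lceil N_R/2\rceil$ and

$$W(u)=\frac1{nN_R}\Big(\sum_{r\in[n]}\chi(-ru/N_\theta)\Big)^2,\qquad (Ez)(u,v)=W(u)\,z(u\bmod N_T,v).$$

Since $2n-2<N_R$, the sum $\sum_{u\equiv a}W(u)\chi(ru/N_\theta)$ does not depend on $a$. Thus each $(Ez)^{(r)}$ is a scalar multiple of $z$, and $E$ preserves null vectors. By Parseval's identity, $\sum_{u\equiv a}|W(u)|=1$, so $E$ preserves the $\ell_1$ norm.

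Represent $u$ in $(-N_\theta/2,N_\theta/2]$. Then $|W(u)|\le N_T^2/(2u^2)$ for $u\ne0$. In each residue class, the terms with $|u|>5N_T$ therefore have total modulus at most $\sum_{b\ge5}b^{-2}\le1/4$. Let $E_0$ discard them. At most 11 terms remain in each class, and their squared moduli sum to at least $(3/4)^2/11>1/20$. ∎

## III. RECOVERY LIMITS

We first treat a more general system. Fix $0<\delta\le1/4$. Let $G_p$, $p\in\mathbb Z_{N_P}$, be arbitrary matrices with $L$ columns and at most $(1-2\delta)LN_D$ rows in total. With $\hat z$ defined as above, put

$$\mathcal K=\{z\in\mathbb C^{L\times N_D}:G_p\hat z(p)=0\text{ for all }p\}.$$

The modulation $(M_pz)(a,v)=\chi(-pv/N_P)z(a,v)$ delays $\hat z$ by $p$ pulses. We will find one array with many delays close to $\mathcal K$, and then add such delays so that they nearly cancel in most Doppler bins.

**Lemma 2:** Let $d$ be an integer with $4^{-d}\le\sqrt\delta/8$. There is a subset $\mathcal N$ of the Euclidean unit ball, independent of the $G_p$, with $\log|\mathcal N|\le25Ld^2/\delta$ and the following property. For every choice of the $G_p$, some $f\in\mathcal N$ satisfies $\|f\|_1\ge\frac14\sqrt{\delta LN_D}$ and

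$$\min_{h\in\mathcal K}\|M_pf-h\|_2\le2\cdot4^{-d} \tag{5}$$

for at least a fraction $\delta/(2|\mathcal N|)$ of the pulses $p$.

*Proof:* Let $b=\lfloor\delta N_D/d\rfloor+1$, and let $\varphi$ be the $d$-fold convolution of the uniform distribution on $[b]$. Put $N'=N_D-d(b-1)\ge(1-\delta)N_D$. Let $V$ consist of the elements of $\mathcal K$ supported on $v\in[N']$. Counting equations gives $\dim V\ge\delta LN_D$.

For signs $\sigma\in\{\pm1\}^L$, let $\psi_\sigma(a,v)=\sigma_a/\sqrt{LN'}$ for $v\in[N']$, and zero otherwise. For uniform $\sigma$ and $p$, the unit vector $M_p\psi_\sigma$ has second moment matrix $I/(LN')$ on these coordinates. The squared norm of its projection onto $V$ thus has mean at least $\delta$. Fix $\sigma$ for which the mean over $p$ is at least $\delta$. For at least a fraction $\delta/2$ of the pulses, there is then a unit vector $z_p\in V$ with

$$|\langle z_p,M_p\psi_\sigma\rangle|\ge\sqrt{\delta/2}.$$

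For these $p$, set $f_p=(M_{-p}z_p)*\varphi$, where the convolution acts on $v$. It is supported on $v\in[N_D]$. Convolution multiplies each vector $\hat z_p(p')$ by a scalar, so

$$M_pf_p=z_p*(M_p\varphi)\in\mathcal K.$$

Convolution with $\varphi$ also preserves row sums. Hence

$$\|f_p\|_1\ge\Big|\sum_{a,v}\sigma_af_p(a,v)\Big|\ge\sqrt{\delta LN'/2}\ge\tfrac12\sqrt{\delta LN_D}.$$

We now cover all possible $f_p$. No wrap-around occurs, so the convolution can be viewed as cyclic modulo $N_D$. At a frequency $l$ with $2d/\delta\le|l|\le N_D/2$, its multiplier has modulus at most $(N_D/(2b|l|))^d\le4^{-d}$. The remaining frequencies span a fixed subspace of complex dimension at most $5Ld/\delta$, and every $f_p$ is within $4^{-d}$ of its unit ball.

Let $\mathcal N$ be a $4^{-d}$-net of this ball with at most $(3\cdot4^d)^{10Ld/\delta}$ points. Each $f_p$ is within $2\cdot4^{-d}$ of a net point. Take the most frequent net point $f$. It satisfies (5) for the required fraction of pulses, and

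$$\|f\|_1\ge\big(\tfrac12\sqrt\delta-2\cdot4^{-d}\big)\sqrt{LN_D}\ge\tfrac14\sqrt{\delta LN_D}.\qquad∎$$

For $t\in\mathbb Z_{N_P}^d$, define

$$F_t(v)=\prod_{k=1}^d\big(1+\chi(-t_kv/N_P)\big),\qquad S_t=\{v\in[N_D]:|F_t(v)|>\tau^d\},$$

where $\tau=2^{0.205}\cdot4/\pi$. Note that $\tau<1.468<4/e$.

**Lemma 3:** There are absolute constants $C_1>1$ and $\beta<1$ with the following property. Let $\mu$ be a probability vector on $[N_D]$, and let $t$ be uniform. Except with probability at most $C_1^d\|\mu\|_2$,

$$|S_t|\le2^{1-0.205d}N_D,\qquad \sum_v\mu|F_t|\ge\frac12,\qquad \sum_{v\notin S_t}\mu|F_t|\le4\beta^d\sum_v\mu|F_t|. \tag{6}$$

*Proof:* For $1/2<\alpha\le1$, the Fourier coefficients of $|1+\chi(\cdot)|^\alpha$ are

$$B_l=\frac{\Gamma(\alpha+1)}{\Gamma(\alpha/2+l+1)\,\Gamma(\alpha/2-l+1)}=O(|l|^{-1-\alpha}).$$

Write $m_\alpha=B_0$. Jensen's inequality gives $m_\alpha\ge1$. The formula gives $m_1=4/\pi$ and shows that $\log m_\alpha$ has derivative $\log(4/e)>\log\tau$ at $\alpha=1$. We can therefore fix $\alpha_0\in(1/2,1)$ with

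$$\beta:=\tau^{1-\alpha_0}m_{\alpha_0}/m_1<1.$$

If $\mathbf l\in\mathbb Z^d$ has $l_k\ne0$, then $\mathbf l\cdot t$ takes each value modulo $N_P$ with probability at most $|l_k|/N_P$. By Parseval's identity,

$$\mathbb E\Big|\sum_v\mu(v)\chi\big(v\,\mathbf l\cdot t/N_P\big)\Big|^2\le|l_k|\,\|\mu\|_2^2 .$$

Expanding each factor of $|F_t|^\alpha$ now gives

$$\mathbb E\Big|\sum_v\mu|F_t|^\alpha-m_\alpha^d\Big|\le\|\mu\|_2\Big(\sum_l|B_l|\sqrt{1+|l|}\Big)^d,$$

and the series converges because $\alpha>1/2$.

Apply this to $\mu$ with $\alpha=1$ and $\alpha=\alpha_0$. Apply it also with $\alpha=1$ to the uniform vector, whose norm is at most $\|\mu\|_2$. By Markov's inequality, outside an event of the stated probability,

$$\sum_v\mu|F_t|\ge\tfrac12m_1^d,\qquad \sum_v\mu|F_t|^{\alpha_0}\le2m_{\alpha_0}^d,\qquad \sum_v|F_t|\le2m_1^dN_D.$$

The last inequality gives $|S_t|\le2(m_1/\tau)^dN_D$. Outside $S_t$ we have $|F_t|\le\tau^{d(1-\alpha_0)}|F_t|^{\alpha_0}$, so the first two inequalities give the rest of (6). ∎

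**Lemma 4:** Suppose $L\le c_\delta\log N_D$. There is a random array $z$, taking finitely many values and with a law independent of the $G_p$, such that always

$$\|z\|_0\le C_\delta LN_D\,(L/\log N_D)^{1/5}.$$

For every choice of the $G_p$, with probability at least $N_D^{-1/4}$, the array $z$ is nonzero and some $h\in\mathcal K$ satisfies $\|z-h\|_1\le\frac14\|z\|_1$.

*Proof:* Let $d$ be the largest integer with $216Ld^22^d\le\delta\log N_D$. By taking $c_\delta$ small, we can make $d$ and $N_D$ as large as needed in terms of $\delta$. Take $\mathcal N$ from Lemma 2 and put $\eta=\delta/(2|\mathcal N|)$. Then $\log(1/\eta)\le27Ld^2/\delta$, so

$$\eta^{2^d}\ge N_D^{-1/8},\qquad |\mathcal N|\le N_D^{1/16}.$$

Draw $f\in\mathcal N$, $p\in\mathbb Z_{N_P}$ and $t\in\mathbb Z_{N_P}^d$ independently and uniformly, and form

$$\tilde z=\sum_{\omega\in\{0,1\}^d}M_{p+\omega\cdot t}f,\qquad\text{so that}\qquad \tilde z(a,v)=F_t(v)\,(M_pf)(a,v).$$

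Let $z$ be the restriction of $\tilde z$ to $v\in S_t$ if the first inequality in (6) holds, and let $z=0$ otherwise. Then $\|z\|_0\le2^{1-0.205d}LN_D$. The sparsity bound follows from the maximality of $d$, since

$$2^{-0.205d}\le C\big((d+1)^22^{d+1}\big)^{-1/5}\le C_\delta(L/\log N_D)^{1/5}.$$

Now fix the $G_p$. With probability $1/|\mathcal N|$ we draw the array $f$ supplied by Lemma 2. Condition on this, and let $\mathcal P_0$ be the set of pulses satisfying (5). Put $\mathcal P_k=\mathcal P_{k-1}\cap(\mathcal P_{k-1}-t_k)$. Averaged over $t_k$, the density of $\mathcal P_k$ is the square of that of $\mathcal P_{k-1}$. By Jensen's inequality, $p\in\mathcal P_d$ with probability at least $\eta^{2^d}$. In that case all $p+\omega\cdot t$ lie in $\mathcal P_0$, and summing (5) gives $h\in\mathcal K$ with

$$\|\tilde z-h\|_1\le2^{1-d}\sqrt{LN_D}. \tag{7}$$

Let $\mu(v)=\sum_a|f(a,v)|/\|f\|_1$. Then $\|\mu\|_2^2\le L/\|f\|_1^2\le16/(\delta N_D)$. Since $2^d\le\log N_D$, the probability that (6) fails is at most

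$$4C_1^d(\delta N_D)^{-1/2}\le\tfrac12N_D^{-1/8}.$$

Thus the right $f$ is drawn, and (6) and (7) both hold, with probability at least $\frac12N_D^{-3/16}\ge N_D^{-1/4}$. On this event

$$\|\tilde z\|_1=\|f\|_1\sum_v\mu|F_t|\ge\tfrac18\sqrt{\delta LN_D}.$$

It follows that

$$\|z-h\|_1\le\big(4\beta^d+16\cdot2^{-d}\delta^{-1/2}\big)\|\tilde z\|_1,\qquad \|z\|_1\ge(1-4\beta^d)\|\tilde z\|_1 .$$

For large $d$ this proves the claim. ∎

We can now state the limit for arbitrary slow time codes.

**Theorem 1:** Consider the model (2) with any $N_R$. Let $\kappa\ge1+\epsilon$, where $0<\epsilon\le1$.

(a) For every $K\ge1$,

$$s_K\le C_\epsilon K^2N_P\,(q/\log N_D)^{1/5}.$$

The Gelfand width bound $s_K\le C_\epsilon K^2\max\{1,N_P/\log(e\kappa)\}$ also holds.

(b) Suppose also that $q\le c_\epsilon\log N_D$. For every probability distribution on codes, there is a fixed scene $x\ne0$ with

$$\|x\|_0\le C_\epsilon N_P\,(q/\log N_D)^{1/5}$$

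such that, with probability at least $N_D^{-1/4}$, some $x'$ satisfies $\mathbf Ax'=\mathbf Ax$ and $\|x'\|_1\le\frac23\|x\|_1$. On this event $\ell_1$ minimization fails even without noise.

*Proof:* Put $L=\lceil(1+\epsilon/2)q\rceil\le\min\{3q,N_T\}$ and $\delta=\epsilon/6$. Then $N_P\le(1-2\delta)LN_D$. If $3q\le c_\delta\log N_D$, Lemma 4 therefore applies to $\mathbf A_1$ restricted to any $L$ values of the index $a$.

For (b), use $a\in[L]$, and set $x=E_0z$ and $x'=x-Eh$. On the event of Lemma 4, Lemma 1 gives $\mathbf Ax'=\mathbf Ax$ and

$$\|x'\|_1\le\tfrac12\|z\|_1\le\tfrac23\|x\|_1.$$

The law of $x$ does not depend on the code. Averaging over the code and exchanging the two expectations gives one fixed value of $x$ with the stated failure probability.

For (a), fix a code that recovers $s\ge1$ targets with noise gain $K$. By (4), the set $\mathcal A=\{a:\Lambda_a\le4/\epsilon\}$ has at least $(1-\epsilon/4)N_T\ge(1+\epsilon/2)q$ elements. We claim that every nonzero $h\in\ker\mathbf A_1$ supported on $\mathcal A\times[N_D]$ satisfies

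$$s\le\frac{80K^2}{\epsilon}\,\frac{\|h\|_1^2}{\|h\|_2^2}. \tag{8}$$

We use Maurey's sampling argument. Let $H=Eh$. Let $X$ be the average of $s$ independent one-sparse vectors, each equal to $\|H\|_1(H_l/|H_l|)\mathbf e_l$ with probability $|H_l|/\|H\|_1$. Since $\mathbb EX=H$ and $\mathbf AH=0$,

$$\mathbb E\|X\|_2^2\ge\|H\|_2^2,\qquad \mathbb E\|\mathbf AX\|_2^2\le\frac{4\|H\|_1^2}{\epsilon s}.$$

Now (3) and Lemma 1 give (8).

If $3q\le c_\delta\log N_D$, take $z$ and $h$ from Lemma 4, using $L$ elements of $\mathcal A$. Then $\|h\|_1\le\frac54\|z\|_1$, while the part of $h$ on the support of $z$ has $\ell_1$ norm at least $\frac34\|z\|_1$. The ratio in (8) is thus at most $3\|z\|_0$. If $3q>c_\delta\log N_D$, any $N_P+1$ columns indexed by $\mathcal A\times[N_D]$ give a null vector with ratio at most $N_P+1$. The first bound follows in both cases.

For the second bound, the same null vector suffices when $\kappa\le4$. For $\kappa>4$ we use the Garnaev–Gluskin theorem [3, Ch. 10]. It states that every subspace of $\mathbb R^N$ of codimension at most $m<N$ contains $h\neq0$ with

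$$\|h\|_1^2/\|h\|_2^2\le C\max\{1,m/\log(eN/m)\}.$$

Apply it to the real null vectors, with $m=2N_P$ and $N=|\mathcal A|N_D\ge\frac34\kappa N_P$. ∎

The proof uses the code only through $\sum_a\Lambda_a\le N_T$. It therefore covers amplitude codes of the same total energy, including time division. Part (a) also covers codes chosen as a function of earlier returns, because (3) holds for the code produced when all returns are zero.

Part (b) shows that the sufficient condition in [4, Lemma 5], with $m=N_RN_P$, cannot hold as stated. Take $q=1$, $N_T=2$ and $N_P$ large, and let $N_R\to\infty$. That condition then admits the scene in (b) with failure probability $O(1/N_P)$, and its error bound vanishes with the noise. The difficulty lies in the isotropy claim of [4, Lemma 4]: the second moment matrix of a fixed row has rank only $N_T$.

## IV. RECOVERY GUARANTEES

We now show that the scale $\log N_D$ in Theorem 1 is the right one. Assume $\kappa\ge1$ and $q\ge16$, and put

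$$N=N_TN_D,\qquad \ell=\lfloor q/16\rfloor\ge q/32,\qquad n=\lfloor N_P/\ell\rfloor\le32N_D.$$

Split the first $n\ell$ pulses into consecutive blocks $J_1,\dots,J_n$ of length $\ell$. Let $U_p$ be the $N_T\times N$ matrix with entries $(N_TN_P)^{-1/2}\chi(ia/N_T+pv/N_P)$. Then

$$(\mathbf A_1z)(p)=c_p^TU_pz,\qquad \|U_pz\|_2=\|\hat z(p)\|_2,\qquad \sum_p\|U_pz\|_2^2=\|z\|_2^2.$$

For an integer $1\le m\le N$, let $\mathcal Z=\{z:\|z\|_2=1,\ \|z\|_1\le\sqrt m\}$. A *profile* is a unit vector $w\in\mathbb R^n$ with $w_1\ge\dots\ge w_n\ge0$. Given a profile $w$, a permutation $\pi$ of the blocks and $z\in\mathcal Z$, define

$$\xi_p=\ell^{-1/2}w_kU_pz\qquad\text{for }p\in J_{\pi(k)}, \tag{9}$$

and $\xi_p=0$ on the unused pulses. Note that $\sum_p\|\xi_p\|_2^2\le1/\ell$. The next lemma shows that maximizing over all $n!$ permutations costs only $\sqrt{\log n/\ell}$.

**Lemma 5:** Let $\gamma_p\in\mathbb C^{N_T}$ be independent standard circular Gaussian vectors. For every fixed profile $w$,

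$$\mathbb E\sup_{\pi,z}\operatorname{Re}\sum_p\gamma_p^T\xi_p\le2\sqrt{\frac{m\log(eN/m)}{N_P}}+\sqrt{\frac{\log n}{\ell}}.$$

*Proof:* Let $\pi$ be the lexicographically first maximizing permutation. Let $\zeta_k$ and $Y_k$ stack the vectors $\gamma_p$ and the matrices $U_p$, respectively, over $p\in J_{\pi(k)}$. The supremum equals

$$\sup_{z\in\mathcal Z}\ \ell^{-1/2}\operatorname{Re}\sum_kw_k\zeta_k^TY_kz. \tag{10}$$

Let $\mathcal G$ be the standard circular Gaussian law on $\mathbb C^{\ell N_T}$. Let $\mathcal F_k$ be generated by $\pi(1),\dots,\pi(k)$ and $\zeta_1,\dots,\zeta_{k-1}$. Let $H_k$ be the expected relative entropy, with respect to $\mathcal G$, of the law of $\zeta_k$ given $\mathcal F_k$.

For distinct $b_1,\dots,b_k$ and any measurable set $\Omega$,

$$\mathbb P\big(\pi(1)=b_1,\dots,\pi(k)=b_k,\ (\zeta_1,\dots,\zeta_k)\in\Omega\big)\le\mathcal G^{\otimes k}(\Omega).$$

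Hence $(\pi(i),\zeta_i)_{i\le k}$ has density at most $n^k$ relative to independent uniform indices and Gaussian vectors. The chain rule for relative entropy gives $H_1+\dots+H_k\le k\log n$. Since $w_k^2$ is nonincreasing, summation by parts yields

$$\sum_kw_k^2H_k\le\log n. \tag{11}$$

We use Talagrand's inequality in the form given by its proof [12]. A vector whose law has relative entropy $H<\infty$ with respect to $\mathcal G$ is sent to one with law $\mathcal G$ by successive conditional quantile maps of its real coordinates, with mean square displacement at most $H$. Apply this conditionally on $\mathcal F_k$. We obtain $\zeta_k'$, measurable with respect to $\mathcal F_k$ and $\zeta_k$, whose conditional law given $\mathcal F_k$ is $\mathcal G$ and which satisfies $\mathbb E\|\zeta_k-\zeta_k'\|_2^2\le H_k$.

We have $\sum_k\|Y_kz\|_2^2\le1$. By the Cauchy–Schwarz inequality and (11), replacing $\zeta_k$ by $\zeta'_k$ changes the expectation of (10) by at most $\sqrt{\log n/\ell}$.

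It remains to bound $\sup_z|Q^Tz|$, where $Q=\ell^{-1/2}\sum_kw_kY_k^T\zeta_k'$. Fix a coordinate of $Q$. Given $\mathcal F_k$, the earlier summands are known, and the $k$th is circular Gaussian with variance $w_k^2/N_P$. Every coordinate of $Q$ is therefore circular Gaussian with variance $1/N_P$.

Let $\Sigma$ be the sum of the $m$ largest values of $N_P|Q_l|^2$. Each of the $N$ values is a unit exponential variable, so $\mathbb E\Sigma\le mu+Ne^{-u}$ for every $u\ge0$. The choice $u=\log(N/m)$ gives $\mathbb E\Sigma\le m\log(eN/m)$. Finally, $|Q^Tz|\le2\sqrt{\Sigma/N_P}$ on $\mathcal Z$, by using $\|z\|_2$ on the $m$ largest coordinates and $\|z\|_1$ on the rest. ∎

**Lemma 6:** Suppose $\kappa\ge1$, $q\ge C\log N_D$ and $m\le cN_P/\log(e\kappa)$. With probability at least $1-e^{-cq}$, an ST-CDMA code satisfies

$$\|z\|_2\le18\|\mathbf A_1z\|_2+\|z\|_1/\sqrt m\qquad\text{for all }z.$$

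*Proof:* By homogeneity, it suffices to show $\|\mathbf A_1z\|_2\ge1/18$ on $\mathcal Z$.

We first use the Doppler bandwidth. For $z\in\mathcal Z$, let $\nu_b=\min_{p\in J_b}\|\hat z(p)\|_2$. The Cauchy–Schwarz inequality within each block and Parseval's identity give

$$\sum_b\sum_{p\in J_b}\big(\|\hat z(p)\|_2-\nu_b\big)^2\le\ell^2\sum_p\|\hat z(p+1)-\hat z(p)\|_2^2\le\Big(\frac{2\pi\ell}q\Big)^2\le\Big(\frac\pi8\Big)^2.$$

Since $\|\hat z(p)\|_2^2\le1/q$, the unused pulses carry energy at most $1/16$. Therefore

$$\sqrt\ell\,\|\nu\|_2\ge\sqrt{15/16}-\pi/8>1/2. \tag{12}$$

Next, we choose a small family of profiles. Let $\mathcal W$ be a $1/5$-net of the profiles that are constant on each dyadic range $2^i\le k<2^{i+1}$, with $|\mathcal W|\le11^{1+\log_2n}$. Sort $\nu$ in decreasing order and replace each entry by the first entry of its dyadic range. No entry decreases, and the squared norm at most doubles. Normalizing and passing to the net gives $w\in\mathcal W$ and a permutation $\pi$ with

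$$\sum_kw_k\nu_{\pi(k)}\ge\big(1/\sqrt2-1/5\big)\|\nu\|_2\ge\|\nu\|_2/2. \tag{13}$$

For a fixed vector $y$, the variable $c_p^Ty$ is rotation invariant, has second absolute moment $\|y\|_2^2$, and has fourth absolute moment at most $2\|y\|_2^4$. Hölder's inequality gives $\mathbb E|\operatorname{Re}c_p^Ty|\ge(\sqrt2/\pi)\|y\|_2$. By (12) and (13), each $z\in\mathcal Z$ thus has an array (9), with $w\in\mathcal W$, for which

$$\sum_p\mathbb E|\operatorname{Re}c_p^T\xi_p|\ge\frac{\sqrt2}{4\pi}>\frac19 .$$

The Cauchy–Schwarz inequality gives $\sum_p|\operatorname{Re}c_p^T\xi_p|\le\|\mathbf A_1z\|_2$. Hence $\inf_{\mathcal Z}\|\mathbf A_1z\|_2\ge1/9-D$, where

$$D=\sup_{w\in\mathcal W,\,\pi,\,z}\ \sum_p\big(\mathbb E|\operatorname{Re}c_p^T\xi_p|-|\operatorname{Re}c_p^T\xi_p|\big).$$

The index set and the vectors $c_p$ are symmetric. Symmetrization and contraction [13, Ch. 11] therefore give the first inequality in

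$$\mathbb ED\le4\,\mathbb E\sup\operatorname{Re}\sum_pc_p^T\xi_p\le\frac8{\sqrt\pi}\,\mathbb E\sup\operatorname{Re}\sum_p\gamma_p^T\xi_p.$$

The second follows from Jensen's inequality on conditioning on the phases of the Gaussian entries, whose moduli have mean $\sqrt\pi/2$.

A Lipschitz function of a standard real Gaussian vector is sub-Gaussian about its mean, with parameter equal to its Lipschitz constant [13, Ch. 5]. For fixed $w$, the Gaussian supremum is $\ell^{-1/2}$-Lipschitz. Maximizing over $\mathcal W$ thus adds at most $C\sqrt{\log|\mathcal W|/\ell}$ to the bound of Lemma 5. Since $N=\kappa N_P$,

$$\mathbb ED\le C\sqrt{\frac{m}{N_P}\log\frac{e\kappa N_P}{m}}+C\sqrt{\frac{\log N_D}{q}}\le\frac1{36}$$

for suitable constants in the hypotheses.

Finally, write each code symbol as $\chi(\Phi(\zeta))$, where $\zeta$ is standard normal with distribution function $\Phi$. Then $D$ is $\sqrt{2\pi/\ell}$-Lipschitz in these variables. It follows that $\mathbb P(D>1/18)\le e^{-cq}$. ∎

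**Theorem 2:** Consider the model (2) with any $N_R$. Suppose

$$\kappa\ge1,\qquad q\ge C\log N_D,\qquad 1\le s\le cN_P/\log(e\kappa).$$

With probability at least $1-e^{-cq}$, an ST-CDMA code recovers $s$ targets with noise gain 72. On the same event, for all $x$ and all $\|\mathbf n\|_2\le\sigma$, every minimizer $x^\#$ of $\|x'\|_1$ subject to $\|\mathbf Ax'-y\|_2\le\sigma$ satisfies

$$\|x^\#-x\|_2\le72\sigma+\frac{\|x-x_s\|_1}{\sqrt s},$$

where $x_s$ is a best $s$-term approximation of $x$.

*Proof:* Lemma 6 with $m=16s$ and Lemma 1(i) give

$$\|h\|_2\le18\|\mathbf Ah\|_2+\|h\|_1/(4\sqrt s)\qquad\text{for all }h.$$

For $h=x^\#-x$, feasibility gives $\|\mathbf Ah\|_2\le2\sigma$, and minimality gives $\|h\|_1\le2\sqrt s\|h\|_2+2\|x-x_s\|_1$. Substitution proves the error bound.

For the first claim, let $\Delta(y)$ minimize the residual over $s$-sparse vectors. If $x$ is $s$-sparse, the error $h$ is $2s$-sparse and $\|\mathbf Ah\|_2\le2\|\mathbf n\|_2$. The same inequality gives $\|h\|_2\le72\|\mathbf n\|_2$. ∎

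For $\kappa\ge1+\epsilon$, the second bound in Theorem 1(a) shows that no code improves on this order of sparsity. Combining the two theorems gives the threshold.

**Corollary 1:** Fix $1<\kappa_1\le\kappa_2$, $K\ge72$ and $0<\rho\le c/\log(e\kappa_2)$, with $c$ from Theorem 2. There are constants $c',C'>0$, depending only on these numbers, such that for every $N_R$ and every $\kappa\in[\kappa_1,\kappa_2]$,

$$N_T\le c'\log N_P\ \Longrightarrow\ s_K\le\rho N_P/2,$$

$$N_T\ge C'\log N_P\ \Longrightarrow\ s_K\ge\lfloor\rho N_P\rfloor .$$

*Proof:* In the first case $q\le c'\log N_P$. For $c'\le1$ this gives $N_D\ge\sqrt{N_P}$, and so $q/\log N_D\le2c'$. Theorem 1(a) proves the claim once $c'$ is small. In the second case $q\ge(C'/\kappa_2)\log N_D$, and Theorem 2 applies once $C'$ is large. ∎

## V. CONCLUSION

In this paper, we determined when slow time coding can stably recover all on-grid scenes with a number of targets proportional to the number of pulses. At a fixed overload greater than one, order $\log N_P$ transmitters are necessary for every code. The same order suffices for random phase codes when the proportion is small. A logarithmic loss in worst-case guarantees is therefore unavoidable for a fixed number of transmitters, and it disappears above this threshold.

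We have not determined the exact order of $s_K$ far below the threshold, and we do not claim that the exponent $1/5$ is optimal. The constants are not tuned for practical array sizes. The lower bound also says nothing about typical scenes, for which linear sparsity has recently been established in a related subsampling model [14].
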